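\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\emp}{\bar{\mathcal{L}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|_2}

\title{A Short Proof of Genzel's Recovery Theorem for Non-Linear Observations and General Convex Loss Functions}
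\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genzel proved that minimizing a locally strongly convex loss over a convex set recovers a structured signal from non-linear, adversarially perturbed Gaussian observations, with a sample size governed by the local mean width. We give a short proof of this theorem, including its restricted strong convexity part and the exponential probability bound of that part. The original argument uses a matrix deviation inequality for the adversarial noise and the small ball method for the curvature of the loss. We obtain both estimates from one comparison inequality for Lipschitz functions, which we prove by a single Gaussian interpolation. Chaining, symmetrization, contraction and min--max comparison theorems are not needed.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Plan and Vershynin \cite{PV} showed that constrained least squares can estimate a structured signal from Gaussian measurements that have passed through an unknown non-linearity. Genzel \cite{Gen} extended this to general convex losses and to adversarial noise.

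Each extension requires a uniform estimate for the measurement matrix $A$. As $u$ ranges over the possible directions of the error, $Au$ must not be long, or the adversary could exploit it. It must also have many coordinates that are not small, because the loss is curved only on a bounded range. A single standard Gaussian vector has both properties, and each can be expressed by a Lipschitz function. Our proof rests on the following principle:
\begin{quote}\itshape
A Lipschitz property of one Gaussian vector passes to all the vectors $Au$ at once, with an error given by the mean width.
\end{quote}

\subsection{Observation Model and Gaussian Mean Width}

We work throughout in the model of \cite{Gen}.
\begin{itemize}
\item[(M1)] The rows $a_1,\dots,a_m$ of $A\in\R^{m\times n}$ are independent $\Nor(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The signal $x_0\in\R^n$ satisfies $\norm{\Sigma^{1/2}x_0}=1$, and
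\[
y_i=f_i(\ip{a_i}{x_0}),\qquad i=1,\dots,m.
\]
Here the $f_i$ are independent copies of a random function $f\colon\R\to\Y$, independent of $A$, and $\Y\subset\R$ is closed.
\item[(M2)] One observes $A$ and a vector $\tilde y\in\Y^m$, which may depend on $A$ and $y$ in any way. Its noise level is $\eps:=\norm{\tilde y-y}/\sqrt m$.
\end{itemize}
The \emph{mean width} of a non-empty bounded set $L\subset\R^n$ is
\[
w(L):=\E\sup_{u\in L}\ip{G}{u},\qquad G\sim\Nor(0,I_n).
\]

\subsection{Generalized Estimator}

Given a signal set $K\subset\R^n$ and a loss $\loss\colon\R\times\Y\to\R$, the estimator is any solution $\hat x$ of
\begin{equation}\label{eq:P}
\min_{x\in K}\emp(x),\qquad \emp(x):=\frac1m\sum_{i=1}^m\loss(\ip{a_i}{x},\tilde y_i).
\end{equation}
Primes on $\loss$ denote derivatives in the first variable. We always assume:
\begin{itemize}
\item[(L1)] Each $\loss(\cdot,y)$ is continuously differentiable, and each $\loss'(v,\cdot)$ is $C_{\loss'}$-Lipschitz.
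\item[(L2)] Each $\loss(\cdot,y)$ is convex.
\end{itemize}
With $g\sim\Nor(0,1)$ independent of $f$, the model parameters $\mu,\sigma,\eta$ are given by
\begin{equation}\label{eq:param}
\E[\loss'(\mu g,f(g))\,g]=0,\quad
\sigma^2=\E[\loss'(\mu g,f(g))^2],\quad
\eta^2=\E[\loss'(\mu g,f(g))^2g^2].
\end{equation}
As in \cite{Gen}, we assume that $\mu$ exists and that the target $x_*:=\mu x_0$ lies in $K$. In the error bounds, $\sigma$ and $\eta$ are finite, since the bounds are void otherwise.

\subsection{A First Recovery Guarantee}

The simplest form of the result uses only the global mean width.

\begin{theorem}[{\cite[Thm.~1.3]{Gen}}]\label{thm:global}
Let $\Sigma=I_n$, and let $K$ be convex with $R:=\sup_{x\in K}\norm{x-x_*}<\infty$. Suppose that each $\loss(\cdot,y)$ is twice continuously differentiable, with $\loss''(v,y)\ge\mathcal F(v)$ for a continuous function $\mathcal F>0$. Let $\kappa$ be the minimum of $\mathcal F(v)$ over $|v|\le2|\mu|+R$. For every $\delta\in(0,1)$ there is $C=C(\delta,\kappa,C_{\loss'})$ such that, if $m\ge C\,w(K-x_*)^2$, then with probability at least $1-\delta$ every minimizer of \eqref{eq:P} satisfies
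\begin{equation}\label{eq:global}
\norm{\hat x-x_*}\le C\max\{1,\sigma,\eta\}\bigg(\Big(\frac{w(K-x_*)^2}{m}\Big)^{1/4}+\eps\bigg).
\end{equation}
\end{theorem}

The number $\kappa$ makes explicit the restricted strong convexity constant on which $C$ is allowed to depend in \cite{Gen}. The sharper local theorems are stated in Section~\ref{sec:results}.

\subsection{Contributions and Related Work}

The recovery theorems in this paper are Genzel's. Our contribution is to derive them from the following inequality, together with a direct proof of it.

\begin{proposition}\label{prop:key}
Let $A\in\R^{m\times n}$ have independent $\Nor(0,1)$ entries and let $\xi\sim\Nor(0,I_m)$. For every non-empty $T\subset S^{n-1}$ and every $1$-Lipschitz function $\Phi\colon\R^m\to\R$,
\[
\E\sup_{u\in T}\Phi(Au)\le\E\,\Phi(\xi)+w(T).
\]
\end{proposition}

No convexity of $\Phi$ is required, so the proposition gives lower bounds as well as upper bounds. We use it with
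\[
\Phi(v)=\norm v\qquad\text{and}\qquad\Phi(v)=-\frac1{2\sqrt m}\sum_{i=1}^m\min\{v_i^2,1\}.
\]
The first choice controls the adversarial noise. For this, \cite{Gen} quotes the matrix deviation inequality of \cite{LMPV}, whose proof uses majorizing measures. The second choice gives the curvature. For this, \cite{Gen} builds an empirical process with three cut-off factors and runs Mendelson's small ball method \cite{Men,Tro} on it. That involves a further soft indicator, bounded differences, symmetrization, contraction and a small ball estimate. Related curvature bounds are proved by truncation and empirical process methods in \cite{NRWY,BCFS}, and by the small ball method in the later work \cite{GS}.

The original proof can be shortened by deducing the upper bound from the Sudakov--Fernique inequality, but the whole curvature argument then remains. Proposition~\ref{prop:key} has a proof of about the length of that of Sudakov--Fernique, and it does both jobs. The only results we quote are the Gaussian interpolation formula and Gaussian concentration. The latter is used once, to turn a bound in expectation into an exponential probability bound.

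Several ingredients have clear precedents. For norms and their negatives, Proposition~\ref{prop:key} goes back to Gordon \cite{Gor85,Gor88}; see also Schechtman \cite{Sch} for an approach through majorizing measures. The general case can be extracted from Gordon's min--max theorem by writing
\[
\Phi(v)=\sup_{v'\in\R^m}\ \inf_{e\in S^{m-1}}\big(\Phi(v')+\ip{e}{v-v'}\big),
\]
so we do not claim the inequality as new. Keeping $\Phi$ intact removes the inner minimum and with it the need for that theorem. Our proof combines Gordon's auxiliary scalar Gaussian with the soft maximum used by Chatterjee \cite{Cha}. The works closest in spirit are Zhou et al.\ \cite{ZKSSS}, who use the min--max theorem in place of contraction for Lipschitz losses, and Montanari and Zhou \cite{MZ}, who find the asymptotic Wasserstein radius of the one-dimensional projections of a Gaussian sample. Our treatment of the non-linearity is that of \cite[Lem.~4.3]{PV}, and the final convexity step is the standard one, also used in \cite{Gen}. Discarding atypical samples by counting is familiar from \cite{Men}.

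\subsection{Outline and Notation}

Section~\ref{sec:results} states the main results. Sections~\ref{sec:cons} and~\ref{sec:concl} discuss their hypotheses and the scope of the method. The proofs are in Section~\ref{sec:proofs}. We write $B_2^n$ and $S^{n-1}$ for the Euclidean unit ball and sphere. Lipschitz constants refer to the Euclidean norm, or the Frobenius norm for matrices. Theorem numbers in \cite{Gen} are those of its arXiv version.

\section{Main Results}\label{sec:results}

\subsection{Local Mean Width}

The \emph{effective dimension} at scale $t>0$ of a set $L\ni0$ is
\[
d_t(L):=t^{-2}\,w(L\cap tB_2^n)^2.
\]
Once $t$ is fixed, we abbreviate
\begin{equation}\label{eq:t0}
d:=d_t\big(\Sigma^{1/2}(K-x_*)\big),\qquad
t_0:=\frac{\sigma\sqrt d+\eta}{\sqrt m}+\eps,\qquad
\Lambda:=\max\{1,C_{\loss'}\}.
\end{equation}

\subsection{Recovery under Restricted Strong Convexity}

\begin{definition}[\cite{NRWY,Gen}]
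The empirical loss satisfies \emph{restricted strong convexity} (RSC) at scale $t$ with constant $c>0$ if
\[
\Delta(x):=\emp(x)-\emp(x_*)-\ip{\nabla\emp(x_*)}{x-x_*}\ge ct^2
\]
for all $x\in K$ with $\norm{x-x_*}=t$.
\end{definition}

\begin{theorem}[{\cite[Thm.~2.3]{Gen}}]\label{thm:rec}
Let $\Sigma=I_n$, let $K$ be convex, and fix $t>0$ and $\delta\in(0,1)$. If $m\ge d$, then with probability at least $1-\delta$ the following holds for all $\tilde y$. If $\emp$ satisfies RSC at scale $t$ with constant $c$, and
\[
t>\frac{4\Lambda}{c\,\delta}\,t_0,
\]
then every minimizer of \eqref{eq:P} satisfies $\norm{\hat x-x_*}\le t$.
\end{theorem}

\subsection{A Sufficient Condition for Restricted Strong Convexity}

RSC follows from curvature of the loss on a box around the origin.
\begin{itemize}
\item[(L3)] Each $\loss(\cdot,y)$ is twice continuously differentiable.
\item[(L4)] We have $\loss''\ge\kappa>0$ on $(-M,M)\times\big((-N,N)\cap\Y\big)$, where
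\[
M\ge2|\mu|+t\qquad\text{and}\qquad N>16\,\E|f(g)|+\|y-\tilde y\|_\infty.
\]
The values $M=\infty$ and $N=\infty$ are always allowed.
\end{itemize}

\begin{theorem}[{\cite[Thm.~2.5]{Gen}}]\label{thm:rsc}
Let $\Sigma=I_n$, assume \textup{(L3)}, and fix $t>0$. The set $K$ need not be convex. If $m\ge1024\,d$, then with probability at least $1-e^{-m/4096}$ the following holds for all $\tilde y$. If \textup{(L4)} is satisfied, then $\emp$ satisfies RSC at scale $t$ with constant $\kappa/16$.
\end{theorem}

In \cite{Gen} the box is required to satisfy
\[
M\ge\max\{32t,C_1|\mu|\},\qquad N\ge C_2\,\E|f(g)|+\|y-\tilde y\|_\infty,
\]
with sufficiently large numerical constants. These conditions imply those in (L4) once $C_1\ge4$ and $C_2\ge17$. The only exception is the degenerate case where $f(g)=0$ almost surely and $N=\|y-\tilde y\|_\infty$, and there the statement is false (Example~\ref{ex:boundary}).

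\subsection{Anisotropic Measurement Vectors}

Together, the two theorems give the general recovery guarantee.

\begin{theorem}[{\cite[Thm.~2.8]{Gen}}]\label{thm:main}
Let $K$ be convex, assume \textup{(L3)}, and fix $t>0$ and $\delta\in(0,1)$. If $m\ge1024\,d$, then with probability at least $1-\delta-e^{-m/4096}$ the following holds for all $\tilde y$. If \textup{(L4)} is satisfied and
\begin{equation}\label{eq:acc}
t>\frac{64\Lambda}{\kappa\,\delta}\,t_0,
\end{equation}
then every minimizer of \eqref{eq:P} satisfies $\norm{\Sigma^{1/2}(\hat x-x_*)}\le t$.
\end{theorem}

\begin{proof}
The substitution $a_i\mapsto\Sigma^{-1/2}a_i$, $x\mapsto\Sigma^{1/2}x$ preserves every $\ip{a_i}{x}$ and reduces the claim to $\Sigma=I_n$. Now apply Theorem~\ref{thm:rsc}, and Theorem~\ref{thm:rec} with $c=\kappa/16$.
\end{proof}

\begin{remark}\label{rmk:scales}
(1) Unless the conclusion holds for every point of $K$, we have $d\ge1/(2\pi)$; see \eqref{eq:width}. So enlarging the constant $1024$ pushes $e^{-m/4096}$ below any prescribed level. This gives the ``high probability'' formulation of \cite{Gen}.

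(2) The event in Theorem~\ref{thm:main} serves all larger scales at once: $t$ may be replaced by any $t'\ge t$ in (L4), in \eqref{eq:acc} and in the conclusion, with $t_0$ unchanged. Indeed, the event consists of the inequalities \eqref{eq:event1} and \eqref{eq:event2} below. They remain true when the index sets $D$ and $T$ of \eqref{eq:DT} shrink, and for convex $K$ these sets shrink as the scale grows.
\end{remark}

\section{Consequences and Examples}\label{sec:cons}

The proof of Theorem~\ref{thm:rsc} uses only the number of atypical samples, so the adversary may choose some of them. This lets us replace the maximum norm in (L4) by the noise level.

\begin{corollary}
Theorem~\ref{thm:rsc} holds with RSC constant $\kappa/32$ if the condition on $N$ is replaced by $N>16\,\E|f(g)|+4\eps$.
\end{corollary}

\begin{proof}
At most $m/16$ indices satisfy $|y_i-\tilde y_i|>4\eps$. Discard these too in \eqref{eq:curv}. On the event \eqref{eq:event2}, the bracket there is still at least $3m/8-m/4-m/16=m/16$.
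\end{proof}

\begin{example}\label{ex:boundary}
The inequality for $N$ must be strict when $f\equiv0$. Take $\Y=\{0,1\}$, $K=\R^n$ and $\loss(v,y)=(1-y)\sqrt{1+v^2}$, so that $\mu=0$. Let $\tilde y=(1,\dots,1)$ and $N=1=\|y-\tilde y\|_\infty$. Then (L1)--(L3) hold. Since $(-N,N)\cap\Y=\{0\}$, the function $\loss''$ has a positive lower bound on the box for every finite $M$. But $\emp\equiv0$, so both RSC and recovery fail.
\end{example}

\section{Conclusion and Outlook}\label{sec:concl}

For Gaussian measurements, robustness to adversarial noise and restricted strong convexity are two instances of one inequality. The direct route also gives moderate constants. The argument in \cite{Gen}, which was not optimized, passes through $\Prob[4\le|g|\le8]$ and needs $m/d>10^8$, whereas $1024$ suffices here. Our method relies on the Gaussian assumption (M1). For other measurement distributions, the small ball method remains the more flexible tool.

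\section{Proofs of the Main Results}\label{sec:proofs}

We use two textbook facts.

\smallskip\noindent\emph{Gaussian interpolation} \cite[Lem.~7.2.7]{Ver}. Let $X,Y$ be independent centered Gaussian vectors in $\R^k$, possibly degenerate, and put $\Gamma:=\E XX^{\mathsf T}-\E YY^{\mathsf T}$. If $F\in C^2(\R^k)$ has bounded first and second derivatives, then
\begin{equation}\label{eq:interp}
\E F(X)-\E F(Y)=\frac12\int_0^1\E\sum_{j,l}\Gamma_{jl}\,(\partial_j\partial_lF)\big(\sqrt\theta X+\sqrt{1-\theta}\,Y\big)\,d\theta.
\end{equation}
This is differentiation in $\theta$ followed by one integration by parts.

\smallskip\noindent\emph{Gaussian concentration} \cite[Thm.~5.6]{BLM}. If $H$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\Prob[H>\E H+r]\le e^{-r^2/2}$ for all $r>0$.

\smallskip
From now on $\Sigma=I_n$. For a given scale $t$, put
\begin{equation}\label{eq:DT}
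D:=t^{-1}(K-x_*)\cap B_2^n,\qquad T:=D\cap S^{n-1}.
\end{equation}
If $T$ is empty, then RSC is vacuous, and a convex $K$ lies within distance $t$ of $x_*$. We may therefore assume $T\ne\emptyset$. As $D$ then contains $0$ and a unit vector,
\begin{equation}\label{eq:width}
w(T)\le w(D)=\sqrt d\qquad\text{and}\qquad\sqrt d\ge\E\max\{g,0\}=\frac1{\sqrt{2\pi}}.
\end{equation}
Finally, write
\[
g_i:=\ip{a_i}{x_0},\qquad z_i:=\loss'(\mu g_i,y_i),\qquad\tilde z_i:=\loss'(\mu g_i,\tilde y_i).
\]

\subsection{Proof of Theorem \ref{thm:global}}

We deduce it from Theorem~\ref{thm:main} at the scale $\rho:=(w(K-x_*)^2/m)^{1/4}\le C^{-1/4}$. Take $C\ge1$. We may assume $R>\rho$, since otherwise \eqref{eq:global} is trivial. Then $K\neq\{x_*\}$, so $\rho>0$, and $T\ne\emptyset$ at this scale. Hence
\[
\frac1{2\pi}\le d\le\frac{w(K-x_*)^2}{\rho^2}=m\rho^2\le\frac m{\sqrt C}.
\]
For large $C$ this gives $m\ge1024\,d$ and $e^{-m/4096}\le\delta/2$. It also gives
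\[
t_0\le\sigma\rho+\sqrt{2\pi}\,\eta\rho+\eps<4\max\{1,\sigma,\eta\}(\rho+\eps).
\]
Let $t'\ge\rho$ be the right-hand side of \eqref{eq:global}. If $t'\ge R$, there is nothing to prove. Otherwise (L4) holds at scale $t'$ with $M=2|\mu|+t'$ and $N=\infty$; only this range of the bound $\mathcal F\ge\kappa$ is used. For $C\ge512\Lambda/(\kappa\delta)$, the scale $t'$ satisfies \eqref{eq:acc} with $\delta/2$ in place of $\delta$. Theorem~\ref{thm:main} and Remark~\ref{rmk:scales}(2) now yield \eqref{eq:global}.\qed

\subsection{Proof of Theorem \ref{thm:rec}}

\noindent(1) \emph{Two expectations.} Consider the non-negative random variables
\[
Z_1:=\sup_{u\in D}\ip{-A^{\mathsf T}z}{u},\qquad Z_2:=\sup_{u\in T}\norm{Au}.
\]
Proposition~\ref{prop:key} with $\Phi=\norm\cdot$ gives $\E Z_2\le\sqrt m+\sqrt d\le2\sqrt m$.

For $Z_1$, let $P$ be the orthogonal projection onto $x_0^\perp$ and split, as in \cite{PV},
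\[
-A^{\mathsf T}z=-\Big(\sum_iz_ig_i\Big)x_0-\sum_iz_iPa_i.
\]
By \eqref{eq:param}, the independent variables $z_ig_i$ have mean $0$ and variance $\eta^2$. The vectors $Pa_i$ are independent of $z$, so given $z$ the last term has the law of $\norm z\,PG$. Since $PG=\E[G\mid PG]$, Jensen's inequality gives $\E\sup_{u\in D}\ip{PG}{u}\le w(D)$. Thus
\[
\E Z_1\le\E\Big|\sum_iz_ig_i\Big|+\E\norm z\cdot w(D)\le\sqrt m\,(\eta+\sigma\sqrt d).
\]
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:event1}
Z_1\le\frac2\delta\sqrt m\,(\eta+\sigma\sqrt d)\qquad\text{and}\qquad Z_2\le\frac4\delta\sqrt m.
\end{equation}

\noindent(2) \emph{Convexity.} We have $\nabla\emp(x_*)=A^{\mathsf T}\tilde z/m$, and (L1) gives $\norm{\tilde z-z}\le C_{\loss'}\sqrt m\,\eps$. For $u\in T$, RSC and \eqref{eq:event1} therefore imply
\[
\emp(x_*+tu)-\emp(x_*)\ge ct^2-\frac tm\big(Z_1+C_{\loss'}\sqrt m\,\eps Z_2\big)\ge t\Big(ct-\frac{4\Lambda}\delta t_0\Big)>0.
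\]
On the other hand, the segment from $x_*$ to a minimizer $\hat x$ lies in $K$, and $\emp\le\emp(x_*)$ along it by convexity. So the segment contains no point at distance $t$ from $x_*$, and $\norm{\hat x-x_*}<t$.\qed

\subsection{Proof of Theorem \ref{thm:rsc}}

Put $\varphi(s):=\min\{s^2,1\}$. Call an index $i$ \emph{bad} if $|g_i|>2$ or $|y_i|>16\,\E|f(g)|$, and let $b$ be the number of bad indices.

\medskip\noindent(1) \emph{A deterministic bound.} The function
\[
r_i(s):=\loss(\mu g_i+s,\tilde y_i)-\loss(\mu g_i,\tilde y_i)-\tilde z_is
\]
is convex with $r_i(0)=r_i'(0)=0$. Hence it is non-negative and does not decrease as $s$ moves away from $0$. If $i$ is not bad, (L4) gives $r_i''\ge\kappa$ on $(-t,t)$, and so $r_i(ts)\ge\frac12\kappa t^2\varphi(s)$ for all $s\in\R$. Since $\varphi\le1$, every $u\in T$ satisfies
\begin{equation}\label{eq:curv}
\Delta(x_*+tu)=\frac1m\sum_{i=1}^mr_i(t\ip{a_i}{u})\ge\frac{\kappa t^2}{2m}\Big[\sum_{i=1}^m\varphi(\ip{a_i}{u})-b\Big].
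\end{equation}
Thus RSC holds with constant $\kappa/16$ on the event that
\begin{equation}\label{eq:event2}
\inf_{u\in T}\sum_{i=1}^m\varphi(\ip{a_i}{u})\ge\frac{3m}8\qquad\text{and}\qquad b\le\frac m4.
\end{equation}

\noindent(2) \emph{The probability of \eqref{eq:event2}.} The function $\varphi$ is $2$-Lipschitz, so
\[
\Phi(v):=-\frac1{2\sqrt m}\sum_{i=1}^m\varphi(v_i)
\]
is $1$-Lipschitz, and so is $H:=\sup_{u\in T}\Phi(Au)$ as a function of $A$. We have $\E\varphi(g)=1-\sqrt{2/(\pi e)}>1/2$ and $w(T)\le\sqrt m/32$. Proposition~\ref{prop:key} gives
\[
\E H\le-\frac{\sqrt m}4+\frac{\sqrt m}{32}.
\]
By concentration with $r=\sqrt m/32$, we get $H\le-3\sqrt m/16$ outside an event of probability at most $e^{-m/2048}$. This is the first inequality in \eqref{eq:event2}.

The indices are bad independently. Each is bad with probability at most $1/8$, by $\Prob[|g|>2]<1/16$ and Markov's inequality. Hence
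\[
\Prob[b>m/4]\le2^{-m/4}\,\E2^b\le\big(2^{-1/4}\cdot\tfrac98\big)^m\le e^{-m/32}.
\]
Finally, $m\ge1024/(2\pi)$ by \eqref{eq:width}, so $q:=e^{-m/4096}<0.97$. The total failure probability is at most $q^2+q^{128}\le q\,(0.97+0.97^{127})<q$.\qed

\subsection{Proof of Proposition \ref{prop:key}}

By monotone convergence along a countable dense subset, we may assume that $T$ is finite. Convolution with a narrow Gaussian density approximates $\Phi$ uniformly. So we may also assume that $\Phi$ is smooth, with $\norm{\nabla\Phi}\le1$ and bounded second derivatives.

Let $A$, $\xi$, $G\sim\Nor(0,I_n)$ and $\gamma\sim\Nor(0,1)$ be independent. Define Gaussian vectors $X=(X_u)_{u\in T}$ and $Y=(Y_u)_{u\in T}$, with blocks in $\R^m\times\R$, by
\[
X_u:=(Au,\gamma),\qquad Y_u:=(\xi,\ip Gu).
\]
The $(u,u')$ block of the difference $\Gamma$ of their covariance matrices is
\[
\begin{pmatrix}\ip u{u'}I_m&0\\0&1\end{pmatrix}-\begin{pmatrix}I_m&0\\0&\ip u{u'}\end{pmatrix}
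=\big(1-\ip u{u'}\big)\begin{pmatrix}-I_m&0\\0&1\end{pmatrix},
\]
which vanishes for $u=u'$. For $\beta>0$, consider the soft maximum and its weights,
\[
F\big((v_u,s_u)_{u\in T}\big):=\frac1\beta\log\sum_{u\in T}e^{\beta(\Phi(v_u)+s_u)},\qquad p_u:=e^{\beta(\Phi(v_u)+s_u-F)}\in(0,1].
\]
The first and second derivatives of $F$ are bounded. For $u\ne u'$, the $(u,u')$ block of its Hessian is
\[
-\beta\,p_up_{u'}\begin{pmatrix}\nabla\Phi(v_u)\\1\end{pmatrix}\begin{pmatrix}\nabla\Phi(v_{u'})\\1\end{pmatrix}^{\mathsf T}.
\]
Therefore, at every point,
\[
\sum_{j,l}\Gamma_{jl}\,\partial_j\partial_lF
=-\beta\sum_{u\ne u'}p_up_{u'}\big(1-\ip u{u'}\big)\big(1-\ip{\nabla\Phi(v_u)}{\nabla\Phi(v_{u'})}\big)\le0,
\]
because both brackets are non-negative by Cauchy--Schwarz. By \eqref{eq:interp}, $\E F(X)\le\E F(Y)$. The soft maximum exceeds the maximum by an amount between $0$ and $\beta^{-1}\log|T|$, and $\E\gamma=0$. Hence
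\[
\E\max_{u\in T}\Phi(Au)\le\E F(X)\le\E F(Y)\le\E\,\Phi(\xi)+w(T)+\frac{\log|T|}\beta.
\]
Letting $\beta\to\infty$ completes the proof.\qed

\end{document}
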